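# Estimation of a discontinuity point in deconvolution problems with an unknown symmetric error

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how accurately the single jump of a density can be located from a contaminated sample when the error density is unknown. The error is symmetric with a positive characteristic function, and is ordinary smooth of order $\beta>1$ or supersmooth of order $\beta\le2$. The continuous part of the density is Hölder of order $\alpha$ in both the supremum and the $L_2$ norm. If $\alpha\ge1$, the minimax rate is the same as for a known error, and it is attained without knowing the order or the type of the error. If $1/2<\alpha<1$, the minimax rate is strictly slower. We find it up to constants, except for ordinary smooth errors with $\alpha\le3/4$, where we find it up to a factor $n^{o(1)}$. If $\alpha\le1/2$, the location of the jump is not identifiable, although it can be estimated when the error is known. The lower bounds assume that the constants defining the classes are not too restrictive, and for $\alpha<1$ they use jumps interior to the support.

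*Key words and phrases:* asymptotic law, deconvolution, discontinuity point, identifiability, minimax rate, phase function, unknown error distribution.

## 1 Introduction

Delaigle and Gijbels (2003) estimate a boundary or discontinuity point $\tau$ of a density, from data measured with error, by maximizing a diagnostic function: the derivative of a deconvolution kernel estimator. Two of their assumptions look unrelated. The error density is known, and the density of interest is Lipschitz continuous once its jump is removed. The first assumption is the one that is hard to meet in applications such as frontier estimation.

We ask whether the diagnostic function needs the error density at all. For symmetric errors, the answer depends on the second assumption. Lipschitz continuity is exactly the smoothness at which knowledge of the error density stops improving the rate of convergence.

The table gives the minimax rates for the root mean squared error over the classes of Section 2. Here $\alpha$ is the smoothness of the continuous part and $\beta$ is the order of the error.

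| Error density | Smoothness | Ordinary smooth, $\beta>1$ | Supersmooth, $\beta\le2$ |
|---|---|---|---|
| known | $\alpha>0$ | $n^{-\frac{\alpha+1}{2\alpha+2\beta+1}}$ | $(\ln n)^{-\frac{\alpha+1}{\beta}}$ |
| unknown | $\alpha\ge1$ | $n^{-\frac{\alpha+1}{2\alpha+2\beta+1}}$ | $(\ln n)^{-\frac{\alpha+1}{\beta}}$ |
| unknown | $\frac34<\alpha<1$ | $n^{-\frac{2\alpha}{4\alpha+2\beta-1}}$ | $(\ln n)^{-\frac{2\alpha}{\beta}}$ |
| unknown | $\frac12<\alpha\le\frac34$ | $n^{-\max\{\frac{\alpha}{\beta+1},\frac{2\alpha+1}{4\alpha+4\beta}\}+o(1)}$ | $(\ln n)^{-\frac{2\alpha}{\beta}}$ |
| unknown | $\alpha\le\frac12$ | not identifiable | not identifiable |

The first row is a benchmark of a familiar type; see Neumann (1997) and Goldenshluger, Tsybakov and Zeevi (2006). To our knowledge the other rows are new. Earlier work on boundaries with an unknown error assumes a vanishing error variance, a parametric error, or a parametric family for the signal.

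Section 2 describes the model. Section 3 constructs the estimator and compares it with other methods. Section 4 states the results, including an asymptotic law. Upper bounds are proved in Section 5 and lower bounds in Section 6.

## 2 Discontinuity points and unknown errors

We observe an i.i.d. sample $Y_i=X_i+Z_i$, $i=1,\dots,n$, with $X_i$ independent of $Z_i$. Write $\varphi_g(t)=\int e^{itx}g(x)\,dx$, and let $\varphi_X,\varphi_Y,\varphi_Z$ be the characteristic functions.

**Definition 1.** Let $\alpha,a,L>0$ and $\ell=\lceil\alpha\rceil-1$. The class $\mathcal F_\alpha$ consists of the densities
$$f_X=r+d\,I_{[\tau,\infty)},\qquad \tau\in[-1,1],\quad a\le|d|\le L,$$
where $r$ is $\ell$ times continuously differentiable and
$$\|r^{(\ell)}(\cdot+u)-r^{(\ell)}\|_p\le L|u|^{\alpha-\ell}\qquad\text{for }|u|\le1,\ p\in\{2,\infty\}.\tag{2.1}$$

If $f_X$ vanishes on one side of $\tau$, then $\tau$ is a boundary point.

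We use the classification of errors of Fan (1991), restricted to positive characteristic functions.

**Definition 2.** Let $\lambda\ge1$. The class $\mathcal E$ consists of the symmetric densities $f_Z$ that satisfy, for all $t$,

- in the *ordinary smooth case*, with $\varphi_*(t)=(1+t^2)^{-\beta/2}$ and $\beta>1$,
$$\lambda^{-1}\varphi_*(t)\le\varphi_Z(t)\le\lambda\varphi_*(t);$$
- in the *supersmooth case*, with $\varphi_*(t)=\exp(-|t|^\beta/\gamma)$, $0<\beta\le2$, $\gamma>0$ and $\nu\ge0$,
$$\lambda^{-1}(1+t^2)^{-\nu}\varphi_*(t)\le\varphi_Z(t)\le\lambda(1+t^2)^{\nu}\varphi_*(t).$$

With $\|\cdot\|$ denoting the root mean square, the minimax risks for an unknown and for a known error are
$$R_n=\inf_{\bar\tau}\sup_{f_Z\in\mathcal E}\sup_{f_X\in\mathcal F_\alpha}\|\bar\tau-\tau\|,\qquad R_n^\circ=\sup_{f_Z\in\mathcal E}\inf_{\bar\tau}\sup_{f_X\in\mathcal F_\alpha}\|\bar\tau-\tau\|.$$

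Neither $f_X$ nor $d$ is identifiable in general. Indeed, a factor $(1+e^{-t^2})/2$ can be moved from $\varphi_Z$ to $\varphi_X$, which halves $d$. This operation leaves $\tau$ unchanged.

## 3 The estimation method

Let $w$ be a smooth probability density supported in $[1,2]$, and put
$$K(u)=\int w(v)\cos(uv)\,dv,\qquad \mu_2=\int v^2w(v)\,dv=-K''(0).$$
Band-pass kernels of this kind were used by Goldenshluger, Tsybakov and Zeevi (2006). Let $\varphi_n(t)=n^{-1}\sum_je^{itY_j}$ and $\psi_n(t)=-it\varphi_n(t)$. With kernel $K$ and bandwidth $h$, the diagnostic function of Delaigle and Gijbels is
$$J^\circ(x)=\operatorname{Re}\int w(v)e^{-ivx/h}\,\frac{\psi_n(v/h)}{\varphi_Z(v/h)}\,dv .$$
Let $\widehat\tau^\circ_h$ maximize $|J^\circ|$ over $[-1,1]$.

Define $\xi$ by
$$-it\varphi_X(t)=d\,e^{it\tau}\{1+\xi(t)\}.\tag{3.1}$$
For $\alpha>1/2$, $\xi$ is small on average at high frequencies, so $|\psi_n|$ is roughly $|d|\varphi_Z$. This suggests the diagnostic function
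$$J(x)=\operatorname{Re}\int w(v)e^{-ivx/h}\,\frac{\psi_n(v/h)}{|\psi_n(v/h)|}\,dv .$$
Let $\widetilde\tau$ maximize $|J|$ over $[-1,1]$. Our estimator $\widehat\tau_h$ is the projection onto $[-1,1]$ of
$$\widetilde\tau+\frac h{\mu_2}\int v\,w(v)\operatorname{Arg}\big\{J(\widetilde\tau)\,e^{-iv\widetilde\tau/h}\psi_n(v/h)\big\}\,dv,\tag{3.2}$$
where $\operatorname{Arg}\in(-\pi,\pi]$ and $\operatorname{Arg}0=0$.

The role of $\alpha=1$ can already be seen. The phase of $1+\xi$ is approximately $\operatorname{Im}\xi-\operatorname{Re}\xi\operatorname{Im}\xi$. Averaged over frequencies of order $1/h$, the first term is $O(h^\alpha)$ and the second is $O(h^{2\alpha-1})$. The lower bounds show that the second term cannot be removed, because $\operatorname{Re}\xi$ is confounded with $\varphi_Z$. We therefore set
$$\kappa=\min(\alpha+1,2\alpha).$$

To choose the bandwidth, let
$$M_n(T)=\Big\{\frac1T\int_{3T}^{4T}|\varphi_n(t)|^2dt\Big\}^{1/2},\qquad\vartheta_n(T)=n^{-1/2}\max(T^{\kappa-3/2},\ln n).$$
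Let $\widehat T$ be the largest $T\in\{1,2,4,\dots\}$ with $T\le n$ and $M_n(T)\ge\vartheta_n(T)$, or $1$ if there is none. Put $\widehat\tau=\widehat\tau_{1/\widehat T}$. This estimator depends on $\alpha$ and on no other parameter of the model.

For ordinary smooth errors with $\alpha$ close to $1/2$ we also use $\widehat\tau_h^\flat$, the maximizer over $[-1,1]$ of $|\operatorname{Re}\int w(v)e^{-ivx/h}\psi_n(v/h)\,dv|$. It involves no deconvolution.

### Other estimation methods

For a known ordinary smooth error and $\alpha=1$, Neumann (1997) obtained the minimax rate. Goldenshluger, Tsybakov and Zeevi (2006) and Goldenshluger, Juditsky, Tsybakov and Zeevi (2008) treated smoother signals in white noise, with a known operator.

Hall and Simar (2002) locate the steepest point of an estimate of $f_Y$, which is consistent as the error variance tends to zero. The estimator $\widehat\tau_h^\flat$ is a band-pass version of theirs. Kneip, Simar and Van Keilegom (2015) treat normal errors of unknown variance. Florens, Simar and Van Keilegom (2020) allow unknown symmetric errors and fit a flexible parametric family, based on Laguerre polynomials, to the law of $X$.

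The invariance of the phase of $\varphi_Y$ under symmetric errors is the basis of Delaigle and Hall (2016), who estimate the whole density when $X$ has no symmetric component. Dividing a spectrum by its modulus is the phase transform of time delay estimation (Knapp and Carter, 1976), and (3.2) is a phase regression in the spirit of Tretter (1985).

## 4 Minimax rates and asymptotic law

The upper bounds hold for all values of the constants. The lower bounds and the non-identifiability statements require the following.

**Condition A.** $\lambda\ge4$, $a\le a_0$ and $L\ge L_0$, where $a_0,L_0>0$ depend only on $\alpha$ and $\varphi_*$.

### 4.1 Ordinary smooth error case

**Theorem 4.1.** *Let the errors be ordinary smooth of order $\beta>1$, and assume Condition A. For every $\alpha>0$,*
$$R_n^\circ\asymp n^{-(\alpha+1)/(2\alpha+2\beta+1)}.$$
*Moreover:*

*(i) If $\alpha>3/4$, then $R_n\asymp n^{-\kappa/(2\kappa+2\beta-1)}$, and $\widehat\tau$ attains this rate.*

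*(ii) If $1/2<\alpha\le3/4$, then $R_n=n^{-e+o(1)}$, where*
$$e=\max\Big\{\frac{\alpha}{\beta+1},\ \frac{2\alpha+1}{4\alpha+4\beta}\Big\}.$$
*The risk of $\widehat\tau$ is $O\{(\ln^2n/n)^{\alpha/(\beta+1)}\}$. That of $\widehat\tau^\flat_h$, with $h=n^{-1/(2\alpha+2\beta)}$, is $O\{n^{-(2\alpha+1)/(4\alpha+4\beta)}\}$.*

*(iii) If $\alpha\le1/2$, there are two pairs $(f_X,f_Z)\in\mathcal F_\alpha\times\mathcal E$ with the same $f_Y$ and different $\tau$.*

Thus $R_n\asymp R_n^\circ$ if $\alpha\ge1$, while $R_n/R_n^\circ$ grows at least polynomially if $\alpha<1$. As $\alpha\downarrow1/2$, the exponent $e$ tends to $1/(2\beta+1)$ and not to zero, so identifiability is lost abruptly.

For $\alpha>1$, not knowing the error does not even change the limit law.

**Theorem 4.2.** *Fix $f_X\in\mathcal F_\alpha$ with $\alpha>1$ and $|\tau|<1$, and an ordinary smooth $f_Z\in\mathcal E$. Let $h\asymp n^{-1/(2\alpha+2\beta+1)}$ be nonrandom. Then*
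$$\widehat\tau_h-\widehat\tau_h^\circ=O_P(h^{2\alpha})=o_P(h^{\alpha+1}).$$
*If also $t^\beta\varphi_Z(t)\to c_Z$ as $t\to\infty$ and $f_Y(\tau)>0$, then*
$$\sqrt{nh^{2\beta-1}}\,(\widehat\tau_h-\tau-b_h)\xrightarrow{\ L\ }N\Big(0;\ \frac{\pi f_Y(\tau)\int v^{2\beta+4}w^2(v)\,dv}{(c_Z\,d\,\mu_2)^2}\Big),$$
*where $b_h=h(d\mu_2)^{-1}\int K''(u)\,r(\tau+hu)\,du=O(h^{\alpha+1})$.*

### 4.2 Supersmooth error case

**Theorem 4.3.** *Let the errors be supersmooth of order $\beta\le2$, and assume Condition A. For every $\alpha>0$, $R_n^\circ\asymp(\ln n)^{-(\alpha+1)/\beta}$. Moreover:*

*(i) If $\alpha>1/2$, then $R_n\asymp(\ln n)^{-\kappa/\beta}$, and $\widehat\tau$ attains this rate.*

*(ii) If $\alpha\le1/2$, there are two pairs in $\mathcal F_\alpha\times\mathcal E$ with the same $f_Y$ and different $\tau$.*

### 4.3 Discussion of the conditions

A continuous density with a positive characteristic function has an integrable characteristic function. So $\beta>1$ excludes no continuous ordinary smooth error of the kind considered here. We impose no smoothness on $\varphi_Z$, and the losses for $\alpha<1$ come from characteristic functions that oscillate between the two envelopes of Definition 2.

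In (2.1), the bound for $p=2$ follows from the bound for $p=\infty$, with another constant, when $f_X$ has support of bounded length.

The upper bounds apply to boundary points. For $\alpha\ge1$ they cannot be improved there.

**Proposition 4.1.** *Let $\alpha\ge1$ and assume Condition A. For both types of error, the order of $R_n$ is unchanged if $\mathcal F_\alpha$ is restricted to densities that vanish on $(-\infty,\tau)$.*

For this subclass we make no claim about $R_n^\circ$, and our lower bounds for $\alpha<1$ do not cover it. We also do not treat several jumps or an unknown $\alpha$.

## 5 Proofs of the upper bounds

Throughout, $c$ and $C$ are positive constants that do not depend on $n$, $h$ or the member of the classes.

### 5.1 Intermediate results

Let $T=1/h\ge1$ and $\langle g\rangle=\int w(v)g(Tv)\,dv$. By (3.1), for $t>0$,
$$\psi_n(t)=d\varphi_Z(t)e^{it\tau}\{1+z(t)\},\qquad z=\xi+\zeta,\qquad\zeta(t)=s_tW_t,$$
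where
$$s_t=\frac{t}{\sqrt n\,d\,\varphi_Z(t)},\qquad W_t=-i\sqrt n\,e^{-it\tau}\{\varphi_n(t)-\varphi_Y(t)\}.$$
Put $\sigma=\sup_{T\le t\le2T}t/\{\sqrt n\varphi_Z(t)\}$. Then $|s_t|\le\sigma/a$ on $[T,2T]$, and $n^{-1/2}\le\sigma h$.

Hoeffding's inequality gives $P(|W_t|>x)\le4e^{-x^2/4}$, hence $Ee^{|W_t|^2/8}\le5$. By Jensen's inequality, for every probability measure $Q$,
$$P\Big(\int|W_t|^2dQ(t)>x^2\Big)\le5e^{-x^2/8}.\tag{5.1}$$

**Lemma 5.1.** *For $\alpha>0$ and $j=0,1,2$,*
$$\frac1T\int_T^{4T}|\xi|^2\le Ch^{2\alpha-1},\qquad\sup_u\Big|\int v^jw(v)e^{-ivu}\xi(Tv)\,dv\Big|\le Ch^\alpha .$$

**Lemma 5.2.** *Let $\omega\le C_1$ be a probability density on $[1,2]$, and $K_\omega(u)=\int\omega(v)\cos(uv)\,dv$. There is $\epsilon_0>0$, depending only on $C_1$, with the following property. If $|G-K_\omega|\le\epsilon_0$ and $|G''-K_\omega''|\le\epsilon_0$ on an interval containing $0$, then every maximizer $\bar u$ of $|G|$ on that interval satisfies $|\bar u|<1/2$, $G(\bar u)>0$ and $|\bar u|\le8|G'(0)|$.*

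**Lemma 5.3.** *Let $\omega$ be nonrandom and as in Lemma 5.2, and put*
$$G(u)=\operatorname{Re}\int\omega(v)e^{-ivu}\{1+z(Tv)\}\,dv .$$
*Let $\bar\tau$ maximize $|G((x-\tau)/h)|$ over $x\in[-1,1]$. Suppose that $T\le n$, that $\sigma^2h\le n^{-c}$, and that $\sup_u|\int v^j\omega(v)e^{-ivu}\xi(Tv)dv|\le B_h\to0$ for $j=0,1,2$. Then, for large $n$,*
$$\|\bar\tau-\tau\|\le C(hB_h+h^{3/2}\sigma).$$

**Lemma 5.4.** *For $\alpha>1/2$,*
$$\|\widehat\tau_h-\tau\|\le C\big(h^\kappa+h^{3/2}\sigma+e^{-c/\sigma^2}\big).$$

### 5.2 Proofs of the theorems

**Upper bounds for $R_n^\circ$.** Apply Lemma 5.3 to $\widehat\tau_h^\circ$, with $\omega=w$ and $B_h=Ch^\alpha$. In the ordinary smooth case take $T=n^{1/(2\alpha+2\beta+1)}$, so that $\sigma^2h\asymp h^{2\alpha}$. In the supersmooth case take $2T=(\gamma\ln n/4)^{1/\beta}$, so that $\sigma\le n^{-1/5}$ for large $n$. In both cases the risk is $O(h^{\alpha+1})$.

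**The risk of $\widehat\tau^\flat_h$.** Apply Lemma 5.3 with $\omega(v)=w(v)\varphi_Z(Tv)/\langle\varphi_Z\rangle\le Cw(v)$. By Lemma 5.1 and the Cauchy–Schwarz inequality, we may take $B_h=Ch^{\alpha-1/2}$. For $T=n^{1/(2\alpha+2\beta)}$ we have $\sigma^2h\asymp h^{2\alpha-1}$, so the risk is $O(h^{\alpha+1/2})$.

**The risk of $\widehat\tau$.** Define $M(T)$ like $M_n(T)$, with $\varphi_Y$ in place of $\varphi_n$. By (5.1), outside an event of probability $O(e^{-c\ln^2n})$, we have $|M_n(T)-M(T)|\le\vartheta_n(T)/2$ for all dyadic $T\le n$. Then $M(T)\ge2\vartheta_n(T)$ is sufficient for $T$ to pass the test defining $\widehat T$, and $M(T)\ge\vartheta_n(T)/2$ is necessary.

By Lemma 5.1, for $T$ larger than a constant,
$$c\inf_{[3T,4T]}\varphi_Z\le T\,M(T)\le C\sup_{[3T,4T]}\varphi_Z\le C'\inf_{[T,2T]}\varphi_Z .\tag{5.2}$$
Hence, outside the exceptional event, $\widehat T\asymp T_n$, where
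$$T_n=\begin{cases}n^{1/(2\kappa+2\beta-1)}&\text{ordinary smooth case, }\alpha>3/4,\\ (n/\ln^2n)^{1/(2\beta+2)}&\text{ordinary smooth case, }\alpha\le3/4,\\(\ln n)^{1/\beta}&\text{supersmooth case.}\end{cases}$$
So $\widehat T$ lies in a nonrandom set of bounded cardinality whose elements satisfy $T\asymp T_n$ and $M(T)\ge\vartheta_n(T)/2$. For these $T$, (5.2) gives $\sigma\le C\min(h^{\kappa-3/2},1/\ln n)$. Summing the squared bound of Lemma 5.4 over this set yields $\|\widehat\tau-\tau\|\le CT_n^{-\kappa}$. ∎

**Proof of Theorem 4.2.** Here $\sigma\asymp h^{\alpha-1/2}$, so $\langle|z|^2\rangle=O_P(h^{2\alpha-1})$. We claim that, with probability tending to one, both estimators equal
$$\tau+\frac h{\mu_2}\int v\,w(v)\operatorname{Im}z(Tv)\,dv+O\big(h\langle|z|^2\rangle\big).$$
For $\widehat\tau_h$ this follows from (5.4) below, because $\Theta(z)=\operatorname{Im}z+O(|z|^2)$.

For $\widehat\tau^\circ_h=\tau+h\bar u$, take $G$ as in Lemma 5.3 with $\omega=w$. Then $G'(0)=\int vw\operatorname{Im}z$, and Lemma 5.2 gives $\bar u=O(\langle|z|\rangle)$. The maximum is interior, so
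$$0=G'(0)+\bar u\{-\mu_2+O(\langle|z|\rangle)\}.$$
This proves the claim, and with it the first assertion.

By (5.3) below, the contribution of $\xi$ to the integral term is $b_h$. The contribution of $\zeta$ is
$$-\frac{h^{-\beta}}{c_Zd\mu_2}\cdot\frac1n\sum_j(U_j-EU_j),\qquad U_j=g_h\Big(\frac{Y_j-\tau}h\Big),$$
where
$$g_h(u)=\int\frac{c_Zh^\beta v^2w(v)}{\varphi_Z(v/h)}\cos(uv)\,dv .$$
The functions $g_h$ are uniformly bounded and converge in $L_2$ to $\int v^{\beta+2}w(v)\cos(uv)dv$. Since $f_Y$ is bounded and continuous, and $EU_1=O(h^\beta)$,
$$\operatorname{Var}U_1\sim h\,f_Y(\tau)\,\pi\int v^{2\beta+4}w^2(v)\,dv .$$
As $nh\to\infty$, Lindeberg's condition holds. ∎

### 5.3 Proofs of the intermediate results

**Proof of Lemma 5.1.** The Fourier transform of $r^{(\ell)}(\cdot+h)-r^{(\ell)}$ has modulus $|d|\,|t|^{\ell-1}|e^{-ith}-1|\,|\xi(t)|$. On $[T,4T]$ we have $|e^{-ith}-1|\ge c$. Parseval's identity and (2.1) give the first bound.

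Let $\Lambda_j(y)=\int v^jw(v)e^{ivy}dv$. By (3.1) and Fubini's theorem,
$$d\int v^jw(v)e^{-ivu}\{1+\xi(Tv)\}\,dv=-\int\Lambda_j'(y-u)f_X(\tau+hy)\,dy .$$
The step part of $f_X$ contributes $d\Lambda_j(-u)$, which is the term $1$ on the left. Therefore
$$\int v^jw(v)e^{-ivu}\xi(Tv)\,dv=-\frac1d\int\Lambda_j'(y)\,r(\tau+hu+hy)\,dy .\tag{5.3}$$
The function $\Lambda'_j$ decreases rapidly and all its moments vanish. A Taylor expansion of $r$ and (2.1) give the second bound. ∎

**Proof of Lemma 5.2.** Uniformly in $|u|\ge1/2$, the set of $v\in[1,2]$ with $|\cos uv|>1-\epsilon$ has measure $O(\sqrt\epsilon)$. Thus $|K_\omega(u)|\le1-c$ for such $u$, whereas $K_\omega(0)=1$.

For $|u|\le1/2$ we have $K_\omega\ge\cos1$ and $K_\omega''\le-\cos1$. So, for small $\epsilon_0$, we get $|\bar u|<1/2$, and $G>0$ and $G''\le-1/4$ between $0$ and $\bar u$. Finally,
$$0\le G(\bar u)-G(0)\le|G'(0)|\,|\bar u|-\bar u^2/8 .\qquad∎$$

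**Proof of Lemma 5.3.** The variable $N_j(u)=\int v^j\omega(v)e^{-ivu}\zeta(Tv)dv$ is $n^{-1/2}$ times a sum of $n$ centred i.i.d. terms bounded by $C\sigma$. The density of $(Y-\tau)/h$ is at most $Ch$, so by Parseval's identity each term has variance at most $C\sigma^2h$.

Since $\sigma n^{-1/2}\le\sigma^2h$, Bernstein's inequality gives
$$P\{|N_j(u)|>\epsilon_0/4\}\le4\exp\{-c/(\sigma^2h)\}.$$
Also, $N_j$ is Lipschitz with constant $C\sigma\sqrt n$. A grid of polynomial size in $[-2T,2T]$ therefore shows that Lemma 5.2 applies outside an event whose probability is smaller than any power of $1/n$. It remains to note that $E\,G'(0)^2\le C(B_h^2+\sigma^2h)$ and $h^{3/2}\sigma\ge1/n$. ∎

**Proof of Lemma 5.4.** We may assume that $h$ and $\sigma$ are small, since otherwise the bound is trivial.

*Step 1: removing the pilot estimator.* We have
$$\operatorname{sign}(d)\,J(\tau+hu)=\operatorname{Re}\int w(v)e^{-ivu}\frac{1+z}{|1+z|}(Tv)\,dv,\qquad\Big|\frac{1+z}{|1+z|}-1\Big|\le2|z| .$$
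By Lemma 5.1 and (5.1), $\langle|z|\rangle\le\epsilon_0/8$ outside an event of probability $Ce^{-c/\sigma^2}$. Lemma 5.2 then shows that $\widetilde u=(\widetilde\tau-\tau)/h$ satisfies $|\widetilde u|<1/2$, and that $J(\widetilde\tau)$ has the sign of $d$.

Consequently, wherever $|z|\le1/2$, the argument in (3.2) equals $\operatorname{Arg}(1+z)-v\widetilde u$. Let $\Theta$ be a smooth, compactly supported real function on $\mathbb C$ that equals $\operatorname{Arg}(1+z)$ for $|z|\le1/2$. The quantity (3.2) is then
$$\tau+\frac h{\mu_2}\int v\,w(v)\,\Theta(z(Tv))\,dv+O\big(h\,\langle I\{|z|>1/2\}\rangle\big).\tag{5.4}$$
Since $I\{|z|>1/2\}\le16|\xi|^2+I\{|\zeta|>1/4\}$, the remainder has root mean square $O(h^{2\alpha}+e^{-c/\sigma^2})$.

*Step 2: the bias.* Let $N$ be a circular complex normal variable with $E|N|^2=1$, and put $m_t=E\,\Theta(\xi(t)+s_tN)$. The function $\Theta$ is harmonic in the disc $|z|<1/2$. If $|\xi(t)|\le1/4$, the mean value property gives
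$$m_t=\operatorname{Arg}\{1+\xi(t)\}+O(e^{-c/\sigma^2}).$$
If $|\xi(t)|>1/4$, then $|m_t-\operatorname{Im}\xi(t)|\le C|\xi(t)|^2$ because $\Theta$ is bounded. In both cases,
$$m_t=\operatorname{Im}\xi(t)+O\big(|\xi(t)|^2+e^{-c/\sigma^2}\big).$$
By Lemma 5.1,
$$\Big|\int v\,w(v)\,m_{Tv}\,dv\Big|\le C\big(h^\alpha+h^{2\alpha-1}+e^{-c/\sigma^2}\big).$$

*Step 3: the fluctuation.* Put $V_t=\Theta(z(t))-m_t$. For $t,t'\in[T,2T]$ we can write $V_tV_{t'}=\Phi(W_t,W_{t'})$, where the derivatives of $\Phi:\mathbb R^4\to\mathbb R$ of order $k$ are $O(\sigma^k)$. Moreover $E\Phi(N,N')=0$ when $N'$ is an independent copy of $N$.

The vector $(W_t,W_{t'})$ is $n^{-1/2}$ times a sum of bounded centred i.i.d. vectors. Their covariance matrix differs from that of $(N,N')$ by at most $CD(t,t')$, where
$$D(t,t')=\varphi_Z(t-t')+\varphi_Z(t+t')+\varphi_Z(2t)+\varphi_Z(2t')+\varphi_Z(t)+\varphi_Z(t').$$
Replace the summands one at a time by independent copies of $(N,N')$, and expand $\Phi$ to second order at each replacement. This gives
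$$|EV_tV_{t'}|\le C\{\sigma^2D(t,t')+\sigma^3n^{-1/2}\}.$$
The average of $D$ over $[T,2T]^2$ is at most $Ch\int\varphi_Z$, and $\sigma n^{-1/2}\le h$. Hence $E\{\int vw(v)V_{Tv}\,dv\}^2\le C\sigma^2h$.

Inserting Steps 2 and 3 in (5.4) completes the proof, since the projection can only reduce the error. ∎

## 6 Proofs of the lower bounds

### 6.1 Intermediate results

**A reference error.** Let $f_0$ have characteristic function $\varphi_0(t)=\varphi_*(t)(1+e^{-|t|})/2$. The Cauchy component ensures that $f_0(x)\ge c(1+x^2)^{-1}$. For $|t|\ge1$, $\varphi_0$ and its derivatives are $O(|t|^{-\beta})$ in the ordinary smooth case and $O\{\exp(-|t|^\beta/(2\gamma))\}$ in the supersmooth case.

**Cutoffs.** Let $\chi$ be smooth and supported in $[1/2,2]$, and suppose that $\chi_j(t)=\chi(2^{-j}|t|)$ satisfies $\sum_{j\in\mathbb Z}\chi_j^2=1$ for $t\ne0$. Put $\eta=\sum_{j\ge2}\chi_j^2$, which vanishes on $[-2,2]$ and equals $1$ for $|t|\ge4$. Let $\Omega$ be smooth and even, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Write $\Omega_T(t)=\Omega(t/T)$.

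**A reference signal.** Let $p$ be the convolution of the Cauchy density with the Fejér kernel. Then $p\ge c(1+x^2)^{-1}$, and $\varphi_p$ is supported in $[-1,1]$. Let $H$ have Fourier transform $i\eta(t)/t$. It decreases rapidly, and $H-I_{[0,\infty)}$ has a Schwartz derivative. Fix $d>0$ so small that
$$p_\tau:=p+dH(\cdot-\tau)\ge p/2\qquad\text{for }|\tau|\le1 .$$
Under Condition A, $p_\tau\in\mathcal F_\alpha$. Its characteristic function is $\varphi_p+id\,\eta\,e^{it\tau}/t$.

**Lemma 6.1.** *Let $b$ be smooth, real and even, with $b(0)=0$ and $|b|\le1/2$. If $\|\varphi_0b\|_1+\|(\varphi_0b)''\|_1$ is small enough, then $\varphi_0(1+b)$ is the characteristic function of a member of $\mathcal E$ bounded below by $f_0/2$. The smallness condition holds if $b,b',b''$ are uniformly small enough.*

**Lemma 6.2.** *A function $g$ satisfies (2.1), with constant $CM$ in place of $L$, in each of the following cases.*

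*(a) For some $T\ge1$, $|g^{(k)}(x)|\le MT^{k-\alpha}(1+x^2)^{-1}$ for $k=\ell,\ell+1$.*

*(b) $\alpha<1$ and $g=\sum_{j\ge1}g_j$, where $\varphi_{g_j}$ is supported in $|t|\le2^{j+1}$ and $|g_j(x)|\le M2^{-j\alpha}(1+x^2)^{-1}$.*

**Lemma 6.3.** *Let $\Delta=T^{-k}$ with $k>0$. Take $T=n^{1/(2k+2\beta-1)}$ in the ordinary smooth case and $T=(2\gamma\ln n)^{1/\beta}$ in the supersmooth case. Suppose that two pairs in the model have discontinuity points at least $\Delta$ apart, and that their densities $f_Y$ are at least $c(1+y^2)^{-1}$. Suppose also that their characteristic functions $\varphi_Y$ differ by $\varphi_0D$, where $D=0$ on $[-T,T]$ and $|D|+|D'|\le C\Delta$. Then every estimator has risk at least $c\Delta$ at one of the two pairs.*

In all our constructions $f_Z\ge f_0/2$ and the laws of $X$ are tight, so the lower bound on $f_Y$ holds.

We also use van der Corput's lemma (Stein, 1993, Chapter VIII). If $|\theta''|\ge\mu>0$ on an interval $I$, then
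$$\Big|\int_IUe^{i\theta}\Big|\le C\mu^{-1/2}\Big(\sup_I|U|+\int_I|U'|\Big).\tag{6.1}$$

### 6.2 Proofs of the theorems and of the proposition

**Lower bound for $R_n^\circ$, and for $R_n$ when $\alpha\ge1$.** Take $f_Z=f_0$, and $T,\Delta$ as in Lemma 6.3 with $k=\alpha+1$. Let $g$ be the convolution of $p_\Delta-p_{-\Delta}$ with the inverse Fourier transform of $\Omega_T$. Since $\int(1+x^2)|p_\Delta-p_{-\Delta}|\le C\Delta$,
$$|g^{(j)}(x)|\le C\Delta T^{j+1}(1+x^2)^{-1}\qquad\text{for }j\le\ell+1 .$$
Also $\int g=0$. For large $n$, Lemma 6.2(a) shows that $p_{-\Delta}+g\in\mathcal F_\alpha$. Compare it with $p_\Delta$ by Lemma 6.3, with $D=-2d\,(1-\Omega_T)\sin(t\Delta)/t$. This bounds $R_n^\circ$, and $R_n\ge R_n^\circ$. ∎

**Lower bounds in Theorems 4.1(i) and 4.3(i) for $\alpha<1$, and non-identifiability.** The idea is to write the shift of the jump as the product of two oscillating functions, one of which is absorbed by the error. The oscillations are modelled on the series of Hardy and Littlewood (Zygmund, 1959, Chapter V). Put
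$$q(t)=\sqrt2\sum_{j\ge2}\chi_j(t)\cos(2^{-j}t^2).$$
Then
$$q^2-\eta=\sum_{j\ge2}\chi_j^2\cos(2\cdot2^{-j}t^2)+2\sum_{j\ge2}\chi_j\chi_{j+1}\big\{\cos(\tfrac32\,2^{-j}t^2)+\cos(\tfrac12\,2^{-j}t^2)\big\}.\tag{6.2}$$

Let $\epsilon,\Delta\in(0,1)$ and $4\le T\le\infty$, with $\Omega_\infty=1$. Define $b=\epsilon\,\Omega_Tq$ and
$$m_\pm=(1\pm b)\big\{\eta\cos t\Delta+i\epsilon^{-1}\Omega_Tq\sin t\Delta\big\}\pm i(1-\Omega_T^2)\sin t\Delta .$$
Our two pairs are given by
$$\varphi_{X_\pm}=\varphi_p+id\,m_\pm/t,\qquad\varphi_{Z_\pm}=\varphi_0(1\mp b).$$
Since $b\varphi_p=0$, direct multiplication gives
$$\varphi_{Y_+}-\varphi_{Y_-}=-2d\,\varphi_0\,(1-\Omega_T^2)\sin(t\Delta)/t .\tag{6.3}$$
The functions $b,b',b''$ are $O(\epsilon)$. By Lemma 6.1, $f_{Z_\pm}\in\mathcal E$ for small $\epsilon$.

Next, $m_\pm=\eta e^{\pm it\Delta}+\rho_\pm$, where
$$\rho_\pm=i\epsilon^{-1}\Omega_Tq\sin t\Delta\ \pm\ \epsilon\,\Omega_Tq\,\eta\cos t\Delta\ \pm\ i\Omega_T^2(q^2-\eta)\sin t\Delta .$$
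Thus $f_{X_\pm}=p_{\pm\Delta}+g$ with $\varphi_g=id\rho_\pm/t$. The function $g$ is real, because $\rho_\pm(-t)=\overline{\rho_\pm(t)}$. Write $g=\sum_jg_j$ according to the index $j$ in $q$ and in (6.2). Then $g_j=0$ if $2^j>4T$.

To bound $g_j$, let $U$ be supported in $2^{j-1}\le|t|\le2^{j+1}$, with $|U^{(k)}|\le M2^{-jk}$ for $k\le3$. For $1/2\le|\mu|\le2$,
$$\Big|\int U(t)e^{i\mu2^{-j}t^2-itx}dt\Big|\le CM2^{j/2}(1+x^2)^{-1}.$$
Indeed, apply (6.1) to this integral, and also to the one obtained from it by integrating $e^{-itx}$ by parts twice, whose amplitude obeys bounds of the same kind.

If $2^j\Delta\le1$, we include $\sin t\Delta$ and $\cos t\Delta$ in $U$. Otherwise we write them in terms of $e^{\pm it\Delta}$, which only shifts $x$ by $\Delta$. We obtain
$$|g_j(x)|\le C\,2^{-j/2}\big\{\epsilon+\epsilon^{-1}\min(1,2^j\Delta)\big\}(1+x^2)^{-1}.\tag{6.4}$$
Each $g_j$ has integral zero.

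*The case $1/2<\alpha<1$.* Take $T,\Delta$ as in Lemma 6.3 with $k=2\alpha$, and $\epsilon=T^{1/2-\alpha}$. For $2^j\le4T$, the factor of $(1+x^2)^{-1}$ in (6.4) is at most $C\epsilon2^{-j/2}\le C'2^{-j\alpha}$. So $|g|\le C\epsilon(1+x^2)^{-1}$, which makes $f_{X_\pm}$ positive for large $n$. Lemma 6.2(b) gives $f_{X_\pm}\in\mathcal F_\alpha$. By (6.3) and Lemma 6.3, $R_n\ge cT^{-2\alpha}$.

*The case $\alpha\le1/2$.* Take $T=\infty$, $\epsilon$ small and fixed, and $\Delta=\epsilon^4$. Summing (6.4),
$$|g(x)|\le C(\epsilon+\epsilon^{-1}\Delta^{1/2})(1+x^2)^{-1}=2C\epsilon(1+x^2)^{-1},$$
so $f_{X_\pm}$ is positive. Lemma 6.2(b), with $M=C/\epsilon$, gives $f_{X_\pm}\in\mathcal F_{1/2}\subset\mathcal F_\alpha$. By (6.3), $f_{Y_+}=f_{Y_-}$, while the jumps are at $\pm\Delta$. ∎

**Lower bound in Theorem 4.1(ii).** Above the frequency $n^{1/(2\beta+2)}$, individual values of $\varphi_Y$ are lost in the sampling noise. We use the preceding mechanism below that frequency. Above it we use priors with matching moments, a device going back to Lepski, Nemirovski and Spokoiny (1999).

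Fix a small $\delta>0$ and put
$$T_0=n^{1/(2\beta+2)+\delta},\qquad T_1=n^{1/(2\alpha+2\beta)},$$
$$\Delta=n^{-\delta}\min\big(T_0^{-2\alpha},T_1^{-\alpha-1/2}\big),\qquad\epsilon=(T_0\Delta)^{1/2}.$$
Then $T_0=o(T_1)$ and $\Delta\ge n^{-e-3\delta}$, so it suffices to prove $R_n\ge c\Delta$. Let $\iota>0$ be small in terms of $\delta$ and $\beta$, and put $R=n^{2\iota}$. Multiplicative constants may now depend on $\delta$ and $\iota$, but the constant in an exponent $C\iota$ is absolute.

*Step 1: the priors.* Let $\phi$ be smooth with compact support in $(0,1)$, with $\int\phi=0$ and $\int\phi^2=1$. Fix an integer $k_*>1/\delta$. Let $A_0$ be uniform on a symmetric interval so short that $|A_0\phi|\le1/2$.

The function $F(x)=\int_0^1\phi/(1+x\phi)$ is not a polynomial, since all its Taylor coefficients of odd order are nonzero. Let $F^\perp\ne0$ be its component orthogonal to the polynomials of degree at most $k_*$, under the law of $A_0$. For a large constant $M$, choose $B_0\in\{-M,M\}$ with
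$$E(B_0\mid A_0)=F^\perp(A_0)/E\{F^\perp(A_0)^2\}.$$
Then $(A_0,B_0)$ and $(A_0,-B_0)$ have the same moments up to order $k_*$, and
$$E\int_0^1\frac{B_0\phi}{1+A_0\phi}=1 .\tag{6.5}$$

Let $(A_k,B_k)$ be independent copies of $(A_0,B_0)$. Put $\theta(t)=|t|^{1+\iota}$, $\phi_k=\phi(\theta-k)$ and $k_0=\lceil\theta(T_0)\rceil$. We now define
$$q=\sum_{16\le k<k_0}\phi_k,\qquad A=\sum_{k_0\le k\le\theta(2T_1)}A_k\phi_k,\qquad B=\sum_{k_0\le k\le\theta(2T_1)}B_k\phi_k,$$
$$m_\pm=(1\pm\epsilon q)\big(\eta\cos t\Delta+i\epsilon^{-1}q\sin t\Delta\big)\pm i\Big(\frac{\Omega_{T_1}B}{1+A}+1-\Omega_{T_1}\Big)\sin t\Delta,$$
$$\varphi_{X_\pm}=\varphi_p+id\,m_\pm/t,\qquad\varphi_{Z_\pm}=\varphi_0(1\mp\epsilon q+A).$$

*Step 2: the pairs belong to the model with probability tending to one.* For $b=\mp\epsilon q+A$, the quantity in Lemma 6.1 is at most $Cn^{2\iota}(\epsilon+T_0^{1-\beta})\to0$. Hence $f_{Z_\pm}\in\mathcal E$.

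As before, $f_{X_\pm}=p_{\pm\Delta}+g$ with $\varphi_g=id\rho_\pm/t$, where now
$$\rho_\pm=i\epsilon^{-1}q\sin t\Delta\pm\epsilon q\cos t\Delta\pm i\,\Omega_{T_1}\Big(q^2+\frac B{1+A}-\eta\Big)\sin t\Delta .$$
Let $g_j$ have transform $\chi_j^2\varphi_g$, so that $g_j=0$ if $2^j>4T_1$. We bound its mean and its random part separately.

For $16\le\theta\le k_0$, both $q$ and $q^2-\eta$ are smooth periodic functions of $\theta$ with mean zero. By (6.5), so is $E\{B/(1+A)\}-\eta$ for $k_0\le\theta\le\theta(2T_1)$. Expand these functions in Fourier series and apply (6.1) to each term, using $\theta''\ge c2^{-j}$ on the support of $\chi_j$. The range $\theta<16$ contributes $O(\Delta)$. We get
$$|Eg_j|\le C\big(\epsilon2^{-j/2}I\{2^j\le4T_0\}+\Delta2^{j/2}\big).$$

The random part $g_j(x)-Eg_j(x)$ is a sum of at most $C2^jn^\iota$ independent centred terms, each $O(\Delta)$. By Hoeffding's inequality on a grid of polynomial size, with probability tending to one it is at most $n^\iota\Delta2^{j/2}$ for all $j$ and all $|x|\le R$.

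Each differentiation of $\varphi_{g_j}$ costs a factor $O(n^\iota)$. Repeated integration by parts therefore gives $g_j(x)=O(n^{-10}x^{-2})$ for $|x|>R$. By the choice of $\epsilon$ and $\Delta$, altogether
$$|g_j(x)|\le Cn^{C\iota-\delta/2}\,2^{-j\alpha}(1+x^2)^{-1}.$$
This gives positivity, and Lemma 6.2(b) gives $f_{X_\pm}\in\mathcal F_\alpha$. We condition both priors on this event, which changes them by $o(1)$ in total variation.

*Step 3: the observed densities.* Multiplying out, and using that $q$ vanishes wherever $A$, $B$ or $1-\Omega_{T_1}$ does not,
$$f_{Y_\pm}=f^*+G_\pm\pm G_0,\qquad G_\pm=\sum_k(A_ku_k\pm B_kv_k).$$
Here $f^*$ is nonrandom and the same for both signs, and
$$\varphi_{u_k}=id\,\varphi_0\phi_k\frac{\cos t\Delta}{t},\qquad\varphi_{v_k}=-d\,\varphi_0\phi_k\Omega_{T_1}\frac{\sin t\Delta}t,$$
$$\varphi_{G_0}=-d\,\varphi_0(1+A)(1-\Omega_{T_1})\frac{\sin t\Delta}t .$$
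The $u_k$ are odd and the $v_k$ are even. Together they form an orthogonal family, with norms $O(T_0^{-\beta-1})$.

Bounding the $L_1$ norms of the transforms and their derivatives gives
$$(1+y^2)|G_\pm|\le Cn^{2\iota}T_0^{-\beta},\qquad|G_\pm'|\le CT_0^{1-\beta},\qquad(1+y^2)|G_0|\le Cn^{2\iota}\Delta .$$
It follows that $f^*\ge c(1+y^2)^{-1}$, and that $f^*+G_\pm$ is a density. By (6.6) below, dropping $G_0$ changes the density by a $\chi^2$ distance of at most $Cn^{2\iota}\Delta^2T_1^{1-2\beta}=o(1/n)$. So we may drop it.

Integration by parts, as in Step 2, gives $\int_{|y|>R}|G_\pm|=O(n^{-2})$. We may therefore replace $G_\pm$ by $\bar G_\pm$, its restriction to $[-R,R]$ minus its average over that interval.

*Step 4: comparison of the two mixtures.* Let $\lambda_n=cR^{-2}$ be a lower bound for $f^*$ on $[-R,R]$. The density $f^*+\bar G_\pm$ is a mixture, with fixed weights, of a fixed density and of $(1+\bar G_\pm/\lambda_n)/(2R)$ on $[-R,R]$. A sample from it can thus be generated from $n$ observations of the second component.

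After rescaling to $[0,1]$, this component is a density $f$ with Lipschitz constant at most $1$ and $\|f-1\|_\infty\le Cn^{C\iota}T_0^{-\beta}$.

We use the theorem of Nussbaum (1996). Over densities on $[0,1]$ that are bounded below by a positive constant and lie in a Hölder ball of exponent greater than $1/2$, the Le Cam distance between a sample of size $n$ and the observation $f^{1/2}(x)\,dx+\frac12n^{-1/2}dW(x)$ tends to zero.

Since $\beta>1$, we have $n\|f-1\|_\infty^4\to0$, so the square root may be linearized. The average subtracted in Step 3 is $O(n^{-2})$ and may be restored. What remains is the restriction to $[-R,R]$ of
$$G_\pm(y)\,dy+\varsigma\,dW(y),\qquad y\in\mathbb R,\qquad\varsigma^2=2R\lambda_n^2/n .$$

On the whole line, the normalized coordinates along $(u_k,v_k)$ are sufficient and are independent over $k$. Given $(A_k,B_k)$, they are normal with identity covariance and mean $(A_k\|u_k\|_2,\pm B_k\|v_k\|_2)/\varsigma$. This mean is
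$$O\big(n^{1/2+C\iota}T_0^{-\beta-1}\big)=O(n^{-\delta}).$$
Expand the normal density in its mean, in $L_1$, to order $k_*$. Because the moments match, the two laws of each pair differ by $O(n^{-\delta(k_*+1)})$ in total variation. There are at most $n$ pairs, so the total variation between the two mixtures tends to zero.

The priors put the jump at $\Delta$ and $-\Delta$ respectively. Hence $R_n\ge c\Delta$. ∎

**Proof of Proposition 4.1.** Only the lower bound is needed. Take $T,\Delta$ as in Lemma 6.3 with $k=\alpha+1$.

We first need an even Schwartz function $V$ that vanishes on $[-1/2,1/2]$ and has $\varphi_V=1$ on $[-1,1]$. Let $\varrho$ be a smooth even density supported in $[-1/2,1/2]$. Take for $\varphi_V$ the product of $\varphi_\varrho$ and a smooth even $2\pi$-periodic function that has mean zero and equals $1/\varphi_\varrho$ on $[-1,1]$. Then $V$ is a combination of translates of $\varrho$ by nonzero integers, as required. Put
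$$P(x)=I\{x>0\}\int_{x-\Delta}^{x+\Delta}TV(Ty)\,dy .$$
For large $n$, $P$ is smooth and vanishes for $x\le2\Delta$. It satisfies $|P^{(j)}(x)|\le C\Delta T^{j+1}(1+T|x|)^{-4}$ for $j\le\ell+1$, and
$$\operatorname{Im}\varphi_{P'}(t)=-\sin(t\Delta)\,\varphi_V(t/T).$$

Let $f_-$ be a density that vanishes on $(-\infty,0)$, is smooth and positive on $[0,\infty)$, is constant on $[0,1]$, and is proportional to $x^{-2}$ for large $x$. Put $f_+=f_-(\cdot-\Delta)+f_-*P'$. The last term is the convolution of $P$ with the measure $df_-$. It vanishes for $x\le2\Delta$, has integral zero, and its $j$th derivative is $O\{T^{j-\alpha}(1+x^2)^{-1}\}$. By Lemma 6.2(a), both densities lie in $\mathcal F_\alpha$, with left boundary points $0$ and $\Delta$.

Pair $f_+$ with $\varphi_0$, and $f_-$ with $\varphi_0(1+b)$, where
$$b(t)=\operatorname{Re}\varphi_{P'}(t)+(\cos t\Delta-1)\varphi_V(t/T).$$
We have $b(0)=0$, and $b,b',b''$ are $O(T\Delta)$, so Lemma 6.1 applies. The two observed characteristic functions differ by $\varphi_0D$, with
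$$D(t)=\varphi_{f_-}(t)\,(e^{it\Delta}-1)\{1-\varphi_V(t/T)\}.$$
For $|t|\ge1$, $|\varphi_{f_-}|+|\varphi'_{f_-}|\le C/|t|$. Lemma 6.3 concludes the proof. ∎

### 6.3 Proofs of the intermediate results

**Proof of Lemma 6.1.** The inverse transform of $\varphi_0b$ is real and even, and has integral zero. It is bounded by $\{\|\varphi_0b\|_1+\|(\varphi_0b)''\|_1\}(1+x^2)^{-1}$, hence by $f_0/2$. Also $\varphi_*/4\le\varphi_0(1+b)\le2\varphi_*$.

For the last statement, note that near the origin $b=O(t^2)$, $b'=O(|t|)$ and $\varphi_0^{(k)}=O(|t|^{-k})$. Away from the origin, $\varphi_0$ and its derivatives are integrable. ∎

**Proof of Lemma 6.2.** In case (a), the norm in (2.1) is at most $CMT^{\ell-\alpha}\min(1,T|u|)\le CM|u|^{\alpha-\ell}$. In case (b), Bernstein's inequality for band-limited functions bounds it by $CM\sum_j2^{-j\alpha}\min(1,2^j|u|)\le C'M|u|^\alpha$. ∎

**Proof of Lemma 6.3.** By the lower bound on $f_Y$ and Parseval's identity, the $\chi^2$ distance between the two observed densities is at most
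$$C\int\big\{|\varphi_0D|^2+|(\varphi_0D)'|^2\big\}.\tag{6.6}$$
This is $O(\Delta^2T^{1-2\beta})$ in the ordinary smooth case and $O\{\exp(-T^\beta/(2\gamma))\}$ in the supersmooth case. Both are $O(1/n)$, so the $\chi^2$ distance between the laws of the samples stays bounded. The two-point bound (Tsybakov, 2009, Theorem 2.2) gives the result. ∎
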